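\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\SSS}{\mathbb S}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Kap}{Cap}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\theoremstyle{definition}
\newtheorem{rmkalpha}{Remark}
\renewcommand{\thermkalpha}{\Alph{rmkalpha}}

\begin{document}

\title{\bf The exact order of the Rote--Tichy spherical dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
We show that the minimal dispersion of $n\ge d$ points on the sphere $\SSS^d$ with respect to intersections of two hemispheres, the test sets of Rote and Tichy, is $d/n$ up to absolute constants. In particular, $O(d/\varepsilon)$ central hyperplanes cut the sphere into cells of diameter at most $\varepsilon$, and this order is optimal. For $d\ge2$, the order $d/n$ persists for intersections of two arbitrary caps, provided that they are not contained in a cap of measure less than a fixed $\delta\in(0,1/2]$. We also prove that, for any spherically convex set of measure $\varepsilon$, some $O(\varepsilon^{-1}d^4\log d)$ points meet all of its rotated copies.
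\end{abstract}

\section{Introduction and main results}

The dispersion of a point set is the measure of the largest test set that it misses. Rote and Tichy \cite{RT} introduced it on the unit sphere $\SSS^d\subseteq\R^{d+1}$ in order to analyse a method for approximating curves by polygons. Prochno and Rudolf \cite{PR} took up the question of how its minimal value depends jointly on the dimension and on the number of points. We answer this question, up to absolute constants, for the test sets of Rote and Tichy. We also obtain bounds without a logarithm in the number of points for two more general kinds of test sets.

Let $\pi_d$ be the uniform probability measure on $\SSS^d$. For $u\in\SSS^d$ and $s\in[-1,1]$, write $\Kap(u,s):=\{x\in\SSS^d:\langle x,u\rangle>s\}$. The families of \emph{slices} and of \emph{central slices} are
\[
\mathcal S_d:=\big\{\Kap(u,s)\cap\Kap(v,t)\big\}
\qquad\text{and}\qquad
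\mathcal S_d^0:=\big\{\Kap(u,0)\cap\Kap(v,0)\big\},
\]
where $u,v\in\SSS^d$ and $s,t\in[-1,1]$. Rote and Tichy use $\mathcal S_d^0$. Prochno and Rudolf use the larger family $\mathcal S_d$, whose members are called lenses in \cite{LSS}. For a family $\mathcal B$ of test sets, the minimal dispersion is
\[
\disp^*(n;\mathcal B):=\inf_{\mathcal P\subseteq\SSS^d,\ \#\mathcal P\le n}\ \sup\big\{\pi_d(S): S\in\mathcal B,\ S\cap\mathcal P=\emptyset\big\},
\]
with $\sup\emptyset:=0$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

Two upper bounds were known for central slices. Rote and Tichy obtained $O(d^3/n)$, which is sharp in $n$ but not in $d$. Prochno and Rudolf used independent uniform points to show that
\begin{equation}\label{eq:PR}
\disp^*(n;\mathcal S_d^0)\le\disp^*(n;\mathcal S_d)\le\frac{64}{\log 2}\,\frac dn\log\Big(\frac{en}{32d}\Big),\qquad n\ge32d,
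\end{equation}
and proved that such points cannot avoid a logarithm. Their lower bound on the minimal dispersion is $1/(n-d+2)$ for $n\ge 3d-2$. Litvak, Sonnleitner, and Szczepanski \cite{LSS} have a lower bound $cd/n$ for caps, and hence for $\mathcal S_d$, when $n$ is superexponential in $d$. Our main result is the following.

\begin{thmalpha}[Central slices]\label{thm:A}
For all $d,n\in\N$ with $n\ge d$,
\[
\frac1{\pi e}\,\frac dn\le\disp^*(n;\mathcal S_d^0)\le C\,\frac dn .
\]
\end{thmalpha}

The new part is the upper bound. The lower bound adapts a counting argument from quantization theory, see \cite[Theorem 1]{JLBB}.

\begin{rmkalpha}
In terms of the inverse $N(\varepsilon;\mathcal B):=\min\{n:\disp^*(n;\mathcal B)<\varepsilon\}$, Theorem \ref{thm:A} gives
\[
\frac{d}{\pi e\,\varepsilon}\le N(\varepsilon;\mathcal S^0_d)\le C\,\frac d\varepsilon,\qquad \varepsilon\in(0,1/2).
\]
Here we also use that any $d$ points leave an open hemisphere empty.
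\end{rmkalpha}

\begin{rmkalpha}\label{rem:onebit}
A point $x$ lies in $\Kap(u,0)\cap\Kap(-v,0)$ exactly when $\langle x,u\rangle>0>\langle x,v\rangle$. Thus $O(d/\varepsilon)$ central hyperplanes cut $\SSS^d$ into cells of diameter at most $\varepsilon\in(0,1)$, and Section \ref{sec:lower} shows that this order is optimal. The bounds for independent random hyperplanes in \cite{JLBB,BL} have an additional factor $\log(1/\varepsilon)$.

More generally, Proposition \ref{prop:central} provides
\[
C\,\frac k\varepsilon\log\Big(\frac{eD}{k}\Big)
\]
fixed linear functionals whose signs determine every $k$-sparse unit vector in $\R^D$ up to Euclidean error $\varepsilon$. Jacques, Laska, Boufounos, and Baraniuk \cite[Section 2.2]{JLBB} asked whether the logarithmic gap between their bounds for this problem can be closed. Our bound closes it in $\varepsilon$, and closes it entirely when $k\ge2$ is proportional to $D$.
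\end{rmkalpha}

We turn to arbitrary slices. For a non-empty $S\in\mathcal S_d$, let
\[
\delta(S):=\min\Big\{\tfrac12,\ \inf\big\{\pi_d(\Kap(u,s)):S\subseteq\Kap(u,s)\big\}\Big\}.
\]
A slice can be arbitrarily thin while $\delta(S)$ stays large. For instance, if $d\ge2$, then every non-empty central slice has $\delta(S)=1/2$, since its closure contains two antipodal points. The next theorem shows that only slices lying in small caps can be responsible for the logarithm in \eqref{eq:PR}.

\begin{thmalpha}[General slices]\label{thm:B}
For all $d\ge2$ and $n\in\N$, there is a set $\mathcal P\subseteq\SSS^d$ of at most $n$ points such that every non-empty $S\in\mathcal S_d$ with $S\cap\mathcal P=\emptyset$ satisfies
\[
\pi_d(S)\le C\,\frac dn\,\log^4\Big(\frac e{\delta(S)}\Big).
\]
Consequently, for fixed $\delta\in(0,1/2]$ and all $n\ge d\ge2$, the minimal dispersion with respect to the slices with $\delta(S)\ge\delta$ is of order $d/n$.
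\end{thmalpha}

\begin{rmkalpha}
We do not determine the order for the full family $\mathcal S_d$. It lies between the lower bound of Theorem \ref{thm:A} and the upper bound \eqref{eq:PR}. An upper bound $Cd/n$ would settle two long-standing problems.

First, by \cite[Theorem 1.2]{LSS}, it would give coverings of $\R^d$ by equal balls with density $O(d)$. Second, for $d=2$ it would give $O(1/\varepsilon)$ points meeting every rectangle of area $\varepsilon$, in any orientation, in the unit square. This is the Danzer--Rogers problem \cite[Problem 7]{Ad}. To see the implication, note that a rectangle contains an intersection of two discs of at least half its area. Inverse stereographic projection takes discs to caps and distorts area on the square by a bounded factor.
\end{rmkalpha}

All central slices of a given measure are congruent. One may therefore ask whether a bound like that of Rote and Tichy, free of $\log n$ and polynomial in $d$, holds for the copies of other sets. It holds for every convex set, however thin. We call a non-empty set $K\subseteq\SSS^d$ \emph{spherically convex} if it is the intersection of $\SSS^d$ with an open convex cone other than $\R^{d+1}$.

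\begin{thmalpha}[Copies of a convex set]\label{thm:C}
Let $d\ge2$ and let $K\subseteq\SSS^d$ be spherically convex. There is a set of at most
\[
C\,\frac{d^4\log d}{\pi_d(K)}
\]
points that meets $QK$ for every $Q\in O(d+1)$. If $K$ is an intersection of $r$ open hemispheres, then $C_r\,d/\pi_d(K)$ points suffice, where $C_r$ depends only on $r$.
\end{thmalpha}

We deduce this from a Euclidean statement. The density of a finite union of translated lattices is understood as the sum of their reciprocal covolumes.

\begin{thmalpha}\label{thm:D}
Let $D\ge2$ and let $K\subseteq\R^D$ be a convex body. There is a finite union of translated lattices, of density at most $CD^4\log D/\vol(K)$, that meets every congruent copy of $K$. In fact, it meets $TK+z$ whenever $z\in\R^D$, $|\det T|=1$, and the singular values of $T$ lie in $[1/2,2]$.
\end{thmalpha}

For translates alone, Rogers' covering theorem \cite{Ro} gives the factor $O(D\log D)$. When rotations are allowed, the usual random argument costs the logarithm of the eccentricity of $K$. Grid constructions in the spirit of Bambah and Woods \cite{BW} avoid this cost, but they pass to an inscribed box and lose a factor at least exponential in $D$.

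The proofs of Theorems \ref{thm:A} and \ref{thm:B} use the $\varepsilon$-net theorem, as does \cite{PR}, but we apply it to great circles and then place a regular polygon on each chosen circle. A thin central slice is missed by most points, whereas a constant proportion of all circles cross it well. The theorem is therefore needed only at a constant probability level, where it loses no logarithm. Related constructions appear in the quantized phase embeddings of Boufounos \cite{Bo} and, over finite fields, in the blocking sets of H\'eger and Nagy \cite{HN}, which are unions of random lines.

For Theorem \ref{thm:D}, we reduce a rotation to a shear and a well-conditioned map. We then use a random periodic set, for which the shear matters only modulo a congruence subgroup. The idea of using periodicity to shorten a union bound is borrowed from the work of Bukh and Chao \cite{BC} on axis-parallel boxes.

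\medskip
Section \ref{sec:proofs} contains all proofs. After a common sampling lemma, we establish the upper bounds in the order above and finish with the lower bound.

\section{Proofs of the main results}\label{sec:proofs}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm, and $B$ for the closed Euclidean unit ball.

\subsection{A sampling lemma for matrices}

We use two known results.
\begin{itemize}
\item \emph{The $\varepsilon$-net theorem} \cite{HW,BEHW}. Consider a probability measure and a family of VC-dimension at most $h\ge1$, and let $p\in(0,1/2]$. With positive probability, $\lceil Chp^{-1}\log(1/p)\rceil$ independent samples meet every member of measure at least $p$. Its measurability assumptions hold for the semialgebraic families below.
\item \emph{Warren's bound} \cite{Wa}, in the form given in \cite{GJ}. Any $m\ge\nu$ real polynomials of degree at most $b\ge 1$ in $\nu$ variables attain at most $(8ebm/\nu)^\nu$ sign vectors in $\{-,0,+\}^m$.
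\end{itemize}

\begin{lemma}\label{lem:net}
Let $\Phi\subseteq\R^{r\times r}\times\R^3$ be semialgebraic, $1\le k\le D$, and $p\in(0,1/2]$. Let $\mu$ be a Borel probability measure on $\R^{r\times D}$. Consider the sets
\[
\big\{G\in\R^{r\times D}:(GE,\tau)\in\Phi\big\},
\]
where $\tau\in\R^3$ and $E\in\R^{D\times r}$ has at most $k$ non-zero rows. There is a collection of at most $C_\Phi\,k\log(eD/k)\,p^{-1}\log(1/p)$ matrices in the support of $\mu$ that meets every such set of measure at least $p$. Here $C_\Phi$ depends only on $\Phi$.
\end{lemma}

\begin{proof}
Fix $k$ rows in which $E$ may be non-zero. Membership of a given $G$ is then decided by the signs of boundedly many polynomials of bounded degree in $\nu:=kr+3$ variables. If $h\ge\nu$ matrices are shattered, Warren's bound gives
\[
2^h\le\binom Dk\Big(\frac{C'_\Phi h}{\nu}\Big)^\nu\le\Big(\frac{eD}k\cdot\frac{C'_\Phi h}\nu\Big)^\nu .
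\]
Hence $h\le C''_\Phi k\log(eD/k)$, and the $\varepsilon$-net theorem applies.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $r\le k\le D$. There is a set $\mathcal G$ of at most $C_r\,k\log(eD/k)$ matrices in $\R^{r\times D}$ with the following property. For every $r$-dimensional subspace $V$ of a $k$-dimensional coordinate subspace of $\R^D$, some $G\in\mathcal G$ satisfies
\[
\|x\|\le\|Gx\|\le2\|x\|\qquad\text{for all }x\in V.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the standard Gaussian measure, and let the columns of $E$ be an orthonormal basis of $V$. Then $GE$ is a standard Gaussian $r\times r$ matrix. Its singular values lie in $[1,2]$ with a positive probability that depends only on $r$. This condition is semialgebraic, so Lemma \ref{lem:net} applies.
\end{proof}

\subsection{Central slices -- Proof of the upper bound of Theorem \ref{thm:A}}

\begin{proposition}\label{prop:central}
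Let $D\ge2$, $1\le k\le D$, and $M\in\N$. There is a set $\mathcal P\subseteq\SSS^{D-1}$ of at most $CMk\log(eD/k)$ points with the following property. If two unit vectors $u,v$ have at most $k$ non-zero coordinates each and form an angle $\alpha>4\pi/M$, then some $x\in\mathcal P$ satisfies $\langle x,u\rangle>0>\langle x,v\rangle$.
\end{proposition}

\begin{proof}
Take $\mathcal G$ from Lemma \ref{lem:proj}, with $r=2$ and with $\min\{2k,D\}$ in place of $k$. Let $\Omega\subseteq\SSS^1$ consist of $M$ equally spaced points, and put
\[
\mathcal P:=\Big\{\frac{G^\top\omega}{\|G^\top\omega\|}: G\in\mathcal G,\ \omega\in\Omega,\ G^\top\omega\ne0\Big\}.
\]
Given $u$ and $v$, there are a plane $V$ containing them and a matrix $G\in\mathcal G$ whose restriction to $V$ has singular values $1\le\sigma_2\le\sigma_1\le2$. The map $y\mapsto Gy/\|Gy\|$ from the unit circle of $V$ to $\SSS^1$ has speed
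\[
\frac{\sigma_1\sigma_2}{\|Gy\|^2}\ge\frac{\sigma_2}{\sigma_1}\ge\frac12,
\]
and it takes half-circles to half-circles. The angle between $Gu$ and $Gv$ is therefore at least $\alpha/2$. It follows that
\[
\big\{\omega\in\SSS^1:\langle\omega,Gu\rangle>0>\langle\omega,Gv\rangle\big\}
\]
is an arc of length at least $\alpha/2>2\pi/M$. It contains some $\omega\in\Omega$, and the corresponding point of $\mathcal P$ is as required.
\end{proof}

The central slice $\Kap(u,0)\cap\Kap(-v,0)$ has measure $\alpha/(2\pi)$. With $k=D=d+1$, we thus obtain at most $C_0dM$ points of dispersion at most $2/M$, where $C_0$ is absolute. If $n\ge C_0d$, the choice $M=\lfloor n/(C_0d)\rfloor$ gives
\[
\disp^*(n;\mathcal S_d^0)\le4C_0\,\frac dn.
\]
For smaller $n$ this bound is trivial. The bound in Remark \ref{rem:onebit} follows by taking $M=\lceil4\pi/\varepsilon\rceil$. \qed

\subsection{General slices -- Proof of Theorem \ref{thm:B}}

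Let $d\ge2$, and let $G$ be uniformly distributed among the $2\times(d+1)$ matrices with orthonormal rows. Then $G^\top\SSS^1$ is a random great circle. For a Borel set $S\subseteq\SSS^d$, let $\ell(S)\in[0,1]$ be the proportion of this circle that lies in $S$. Rotation invariance gives $\E\,\ell(S)=\pi_d(S)$.

The orthogonal projection of $\pi_d$ onto a plane has density
\begin{equation}\label{eq:density}
\frac{d-1}{2\pi}\big(1-\|y\|^2\big)^{(d-3)/2},\qquad\|y\|<1 .
\end{equation}
In particular, for every unit vector $\theta$,
\begin{equation}\label{eq:tail}
\Pro\big[\|G\theta\|>\lambda\big]=(1-\lambda^2)^{(d-1)/2},\qquad0\le\lambda\le1 .
\end{equation}

\subsubsection{A moment estimate}

We first show that the mean of $\ell(S)$ is not carried by very rare circles, however thin the slice is.

\begin{proposition}\label{prop:moment}
Every non-empty $S\in\mathcal S_d$ satisfies
\[
\|\ell(S)\|_{L_{4/3}}\le C\,\delta(S)^{-14}\,\pi_d(S).
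\]
\end{proposition}

\begin{proof}
Write $S=\Kap(u,s)\cap\Kap(v,t)$ and $\delta:=\delta(S)$. Define
\[
f_1(x):=\langle x,u\rangle-s,\qquad f_2(x):=\langle x,v\rangle-t,\qquad g:=f_1+f_2 .
\]
Let $V$ be a two-dimensional subspace containing $u$ and $v$. Let $y_0$ be the point of
\[
W:=\{y\in V:f_1(y)\ge0,\ f_2(y)\ge0\}
\]
nearest to the origin, and put $a:=\|y_0\|$. If $a>0$, the convexity of $W$ gives $\langle x,y_0/a\rangle>a$ for all $x\in S$. Hence $a<1$, and \eqref{eq:density} gives $\delta\le(1-a^2)^{(d-1)/2}$. This inequality also holds when $a=0$. Since $d\le2(d-1)$, we obtain
\begin{equation}\label{eq:depth}
(1-a^2)^d\ge\delta^4\qquad\text{and}\qquad\sqrt d\,a\le2\sqrt{\log(1/\delta)}\le1/\delta .
\end{equation}
We measure the thickness of $S$ by
\[
\eta:=\|u+v\|+\sqrt d\,g(y_0),
\]
which is positive because $S\ne\emptyset$.

\smallskip
\textbf{Step 1: A lower bound for the measure.}
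The function $y\mapsto\max\{1-\|y\|^2,0\}^d$ is $2\sqrt d$-Lipschitz. By \eqref{eq:depth}, it is at least $\delta^4/2$ on the disc $B_0\subseteq V$ with centre $y_0$ and radius $\rho:=\delta^4/(4\sqrt d)$. Thus $B_0$ lies in the open unit disc, and the density \eqref{eq:density} is at least $d\delta^4/(8\pi)$ on $B_0$.

We estimate the area of $W\cap B_0$ in two ways. First, $W$ contains the sector
\[
y_0+\{y\in V:\langle y,u\rangle\ge0,\ \langle y,v\rangle\ge0\}.
\]
Its angle is $2\arcsin(\|u+v\|/2)\ge\|u+v\|$, so the area is at least $\|u+v\|\rho^2/2$.

Second, by symmetry assume that $f_1(y_0)\ge g(y_0)/2$. Choose a unit vector $v'\in V$ orthogonal to $v$ with $\langle v',u\rangle\ge0$. Then $W\cap B_0$ contains the rectangle
\[
\big\{y_0+\lambda v'+\lambda'v:\ 0\le\lambda\le\rho/2,\ 0\le\lambda'\le\tfrac12\min\{\rho,g(y_0)\}\big\},
\]
whose area is at least $\frac14\rho^2\min\{1,\sqrt d\,g(y_0)\}$.

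Together, these estimates give an area of at least $\frac18\rho^2\min\{1,\eta\}$. Therefore
\begin{equation}\label{eq:measure}
\pi_d(S)\ge c\,\delta^{12}\min\{1,\eta\}.
\end{equation}
If $\eta\ge\delta^2/3$, the proposition follows from $\ell(S)\le1$. From now on, let $\eta<\delta^2/3$.

\smallskip
\textbf{Step 2: Comparison with zones.}
Write $u+v=\|u+v\|\theta$ with a unit vector $\theta$, and set $w:=\eta/(\delta\sqrt d)$. If $x\in S$ lies on the random circle, then \eqref{eq:depth} gives
\[
0<f_1(x)<g(x)\le g(y_0)+\|u+v\|\big(a+\|G\theta\|\big)\le w\big(1+\sqrt d\,\|G\theta\|\big).
\]
Put $I_j:=(s+jw,s+(j+1)w]$ and $Z_j:=\{x\in\SSS^d:\langle x,u\rangle\in I_j\}$. Then
\begin{equation}\label{eq:zones}
\ell(S)\le\sum_{0\le j<1+\sqrt d}\ell(Z_j)\,\mathbf 1_{\{\sqrt d\,\|G\theta\|>j-1\}} .
\end{equation}

\smallskip
\textbf{Step 3: The estimate for one zone.}
Let $R:=\|Gu\|$. Along the circle, $\langle x,u\rangle$ has the arcsine distribution on $[-R,R]$. Hence
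\[
\ell(Z_j)=\frac1\pi\int_{I_j}\psi_y\,{\rm d}y,\qquad\text{where}\quad\psi_y:=(R^2-y^2)^{-1/2}\,\mathbf 1_{\{R>|y|\}} .
\]
Clearly $\psi_y=0$ for $|y|\ge1$, so let $|y|<1$. By \eqref{eq:tail}, conditionally on $R>|y|$, the variable $(R^2-y^2)/(1-y^2)$ has the law of $R^2$. Moreover, $\Pro[R\le\lambda]\le d\lambda^2$, which implies $\E R^{-3/2}\le4d^{3/4}$. Thus
\[
\E\,\psi_y^{3/2}\le4d^{3/4}(1-y^2)^{(d-1)/2-3/4}.
\]
For $d\ge3$, the last factor is at most $1$.

For $d=2$, the two caps defining $S$ have measures $(1-s)/2$ and $(1-t)/2$, so $s,t\le1-2\delta$. Also $|s+t|=|g(0)|\le\eta\le\delta$, and hence $s\ge-1+\delta$. Only $j\le2$ occur in \eqref{eq:zones}, and $3w\le\delta$. The relevant intervals therefore lie in $[-1+\delta,1-\delta]$, where $1-y^2\ge\delta$.

In both cases, Minkowski's integral inequality shows that every zone in \eqref{eq:zones} satisfies
\[
\|\ell(Z_j)\|_{L_{3/2}}\le Cw\sqrt d\,\delta^{-1}=C\eta\,\delta^{-2}.
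\]
Finally, \eqref{eq:tail} gives $\Pro[\sqrt d\,\|G\theta\|>\lambda]\le e^{-\lambda^2/4}$ for $\lambda\ge0$. We apply H\"older's inequality, with $\frac34=\frac23+\frac1{12}$, to each term of \eqref{eq:zones}. This yields
\[
\|\ell(S)\|_{L_{4/3}}\le C\eta\,\delta^{-2}\Big(1+\sum_{j\ge1}e^{-(j-1)^2/48}\Big)\le C\eta\,\delta^{-2},
\]
and \eqref{eq:measure} completes the proof.
\end{proof}

\subsubsection{The construction of the point set}

Let $\tau\in(0,1)$. The circle $G^\top\SSS^1$ has a closed arc of normalized length $\tau$ inside $\Kap(u,s)\cap\Kap(v,t)$ if and only if there is $\omega_0\in\SSS^1$ such that
\[
\langle\omega,Gu\rangle>s\ \text{ and }\ \langle\omega,Gv\rangle>t\qquad\text{for all }\omega\in\SSS^1\text{ with }\langle\omega,\omega_0\rangle\ge\cos(\pi\tau).
\]
By the Tarski--Seidenberg theorem, this is a fixed semialgebraic condition on $(Gu,Gv)$ and $(s,t,\cos(\pi\tau))$. For every $j\in\N$, Lemma \ref{lem:net} thus gives a family $\mathcal F_j$ of at most $C_1dj2^j$ great circles that meets every such event of probability at least $2^{-j}$. Here $C_1$ is absolute. Put
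\[
M_j:=\Big\lfloor\frac n{2C_1dj^32^j}\Big\rfloor\qquad\text{and}\qquad\lambda_j:=8C_1j^32^j\,\frac dn .
\]
Let $\mathcal P$ consist of $M_j$ equally spaced points on each circle of $\mathcal F_j$, for all $j$. Then $\#\mathcal P\le\sum_jn/(2j^2)<n$.

Suppose that a non-empty slice $S$ misses $\mathcal P$. We claim that
\begin{equation}\label{eq:quantile}
\Pro[\ell(S)>\lambda_j]<2^{-j}\qquad\text{for all }j\in\N .
\end{equation}
This is trivial if $\lambda_j\ge1$. Otherwise, $M_j\ge4$ and $2/M_j\le\lambda_j$. A great circle meets $S$ in at most two arcs. So if $\ell(S)>\lambda_j$, one of them contains a closed arc of normalized length $1/M_j$. If \eqref{eq:quantile} failed, some circle of $\mathcal F_j$ would have such an arc, and that arc would contain a point of $\mathcal P$. This proves the claim.

For $J\in\N$, split the mean of $\ell(S)$ at the levels $\lambda_1<\dots<\lambda_J$. By \eqref{eq:quantile}, H\"older's inequality, and Proposition \ref{prop:moment},
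\begin{align*}
\pi_d(S)=\E\,\ell(S)&\le\sum_{j=1}^J2^{1-j}\lambda_j+\|\ell(S)\|_{L_{4/3}}\,\Pro[\ell(S)>\lambda_J]^{1/4}\\
&\le16C_1J^4\,\frac dn+C\,\delta(S)^{-14}\,2^{-J/4}\,\pi_d(S).
\end{align*}
For some $J\le C\log(e/\delta(S))$, the last term is at most $\pi_d(S)/2$. This proves the inequality in Theorem \ref{thm:B}. The matching lower bound comes from Theorem \ref{thm:A}, because non-empty central slices have $\delta(S)=1/2$. \qed

\subsection{Copies of a convex set -- Proofs of Theorems \ref{thm:C} and \ref{thm:D}}

Let $D\ge2$. By a \emph{shear} we mean a lower triangular matrix with all diagonal entries equal to $1$.

\subsubsection{From rotations to shears}

\begin{lemma}\label{lem:LU}
There are at most $11D^2$ invertible matrices $G\in\R^{D\times D}$ with the following property. For every $T$ with singular values in $[1/2,2]$, one of them satisfies $GT=LU$, where $L$ is a shear, $U$ is upper triangular, and
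\[
\|U\|_{\rm HS}\le D^{13},\qquad\|U^{-1}\|_{\rm HS}\le D^{13}.
\]
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian matrix and fix $Q\in O(D)$. Then $A:=GQ$ is standard Gaussian as well. Let $A_k$ be its upper left $k\times k$ block. The norm of a row of $A_k^{-1}$ is the reciprocal of the distance from a column of $A_k$ to the span of the other columns. This distance is the modulus of a standard Gaussian variable, so it is less than $D^{-4}$ with probability at most $D^{-4}$. Also, $\Pro[\|G\|_{\rm HS}>D^2]\le D^{-2}$ by Markov's inequality. Outside an event of probability at most $2D^{-2}\le1/D$, we therefore have
\begin{equation}\label{eq:good}
\|G\|\le D^2\qquad\text{and}\qquad\|A_k^{-1}\|\le D^5\quad\text{for all }k .
\end{equation}
By the standard volume estimate, $O(D)$ has a $D^{-8}$-net in the operator norm with at most $(3D^8)^{D^2}\le D^{10D^2}$ elements. Take $11D^2$ independent copies of $G$. With positive probability, all of them are invertible and each element of the net satisfies \eqref{eq:good} for one of them. Fix such copies.

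Passing from the net to an arbitrary $Q$ changes $A$ by at most $D^{-6}\le D^{-5}/2$ in norm. So, for every $Q\in O(D)$, one of the products $A=GQ$ satisfies $\|A\|\le D^2$ and $\|A_k^{-1}\|\le D^6$ for all $k$.

Gaussian elimination now gives $A=LU_0$ with a shear $L$ and an upper triangular $U_0$. The $k$-th column of $U_0^{-1}$ is the last column of $A_k^{-1}$, padded with zeros, and so has norm at most $D^6$. The $k$-th row of $U_0$ is
\[
(-b^\top A_{k-1}^{-1},1,0,\dots,0)\,A,
\]
where $b$ consists of the first $k-1$ entries of the $k$-th row of $A$. Its norm is at most $(D^8+1)D^2\le D^{11}$. Thus $U_0$ and $U_0^{-1}$ have Hilbert--Schmidt norm at most $D^{12}$.

Finally, write $T=QR$ with $Q$ orthogonal and $R$ upper triangular. Since $\|R\|,\|R^{-1}\|\le2$, the matrix $U:=U_0R$ is as required.
\end{proof}

\subsubsection{One periodic set for all shears}

The essential point of the next result is that the entries of the shear need not be bounded.

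\begin{proposition}\label{prop:shear}
Let $K_0$ be a convex body with $B\subseteq K_0\subseteq DB$, let $v>0$, and put
\[
\mathcal U:=\big\{U\in\R^{D\times D}:\|U\|,\|U^{-1}\|\le D^{13},\ \vol(UK_0)=v\big\}.
\]
There is a finite union $Y$ of translated lattices, of density at most $CD^2\log D/v$, that meets $LUK_0+z$ for every shear $L$, every $U\in\mathcal U$, and every $z\in\R^D$.
\end{proposition}

\begin{proof}
The conclusion is invariant under dilation. We multiply all members of $\mathcal U$ by $D^{16}$ and rescale $v$ accordingly. Then
\begin{equation}\label{eq:sandwich}
\|U\|\le D^{29}\qquad\text{and}\qquad D^3B\subseteq UK_0\subseteq D^{30}B\qquad\text{for all }U\in\mathcal U .
\end{equation}
Set $q:=D^{32}$ and $\beta:=D^{-34}$.

\smallskip
\textbf{Step 1: Discretizing the shears.}
Let $\mathcal A$ be the group of affine maps $x\mapsto Lx+z$ with $L$ a shear. We identify such a map with the $(D+1)\times(D+1)$ shear
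$\left(\begin{smallmatrix}1&0\\z&L\end{smallmatrix}\right)$.
It has $m:=D(D+1)/2$ free entries, and Lebesgue measure on these entries is invariant under left multiplication.

Let $\Gamma\subseteq\mathcal A$ be the subgroup whose free entries lie in $q\Z$. Let $\mathcal V\subseteq\mathcal A$ be the set whose free entries lie in $[-\beta,\beta]$. Every $\xi\in\mathcal V$ has $\|\xi-I\|\le D\beta\le1/2$, and so
\begin{equation}\label{eq:near}
\|\xi-I\|\le4D\beta<1\qquad\text{for all }\xi\in\mathcal V\mathcal V^{-1}.
\end{equation}

For fixed $h\in\mathcal A$, the sets $\gamma h\mathcal V$ with $\gamma\in\Gamma$ are pairwise disjoint. Indeed, otherwise $h^{-1}\gamma h\in\mathcal V\mathcal V^{-1}$ for some $\gamma\in\Gamma\setminus\{I\}$. Conjugation by a shear does not change the non-zero subdiagonal of $\gamma$ that is closest to the main diagonal. That subdiagonal has an entry of modulus at least $q$, contradicting \eqref{eq:near}.

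By row operations, every element of $\mathcal A$ can be multiplied on the left by an element of $\Gamma$ so that its free entries lie in $[0,q)$. Hence each set $\Gamma h\mathcal V$ meets the box $[0,q)^m$ in measure at least $(2\beta)^m$. Choose a maximal set $\mathcal H\subseteq\mathcal A$ for which the sets $\Gamma h\mathcal V$, $h\in\mathcal H$, are pairwise disjoint. Then
\[
\#\mathcal H\le\Big(\frac q{2\beta}\Big)^m\le D^{CD^2}.
\]
By maximality, every $g\in\mathcal A$ can be written as
\begin{equation}\label{eq:decomp}
g=\gamma h\xi^{-1}\qquad\text{with }\gamma\in\Gamma,\ h\in\mathcal H,\ \xi\in\mathcal V\mathcal V^{-1}.
\end{equation}

\smallskip
\textbf{Step 2: Reduction to finitely many bodies.}
Choose a $(1/D)$-net $\mathcal U_0\subseteq\mathcal U$ in the operator norm with at most $(3D^{30})^{D^2}$ elements. Put $\kappa:=1-1/D$. Given $U\in\mathcal U$ and $g$ as in \eqref{eq:decomp}, take $U_0\in\mathcal U_0$ with $\|U-U_0\|\le1/D$.

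Let $x=\kappa U_0y$ with $y\in K_0$. By \eqref{eq:sandwich} and \eqref{eq:near},
\[
\|\xi(x)-x\|\le4D\beta(1+D^{30})\le1\qquad\text{and}\qquad\|x-\kappa Uy\|\le1 .
\]
Since $2B\subseteq D^{-1}UK_0$, convexity gives $\xi(x)\in UK_0$. Therefore
\begin{equation}\label{eq:contain}
g(UK_0)\supseteq\gamma(F),\qquad\text{where}\quad F:=h(\kappa U_0K_0).
\end{equation}
There are at most $D^{CD^2}$ such bodies $F$.

\smallskip
\textbf{Step 3: Counting residue classes.}
The set $h^{-1}(\Z^D)$ is a translate of $L_0\Z^D$ for a shear $L_0$. The axis-parallel unit cubes centred at its points cover $\R^D$, as one sees by choosing the integer coordinates successively. If such a cube meets $\kappa^2U_0K_0$, then its centre lies in $\kappa U_0K_0$, because $(\kappa/D)U_0K_0\supseteq(\sqrt D/2)B$. Consequently,
\[
\#(F\cap\Z^D)\ge\kappa^{2D}v\ge v/16 .
\]
These points are distinct modulo $q\Z^D$. Indeed, a shear preserves the first non-zero coordinate of a vector, so every non-zero $y\in q\Z^D$ satisfies $\|L_0y\|\ge q>2D^{30}$. This exceeds the diameter of $U_0K_0$.

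\smallskip
\textbf{Step 4: The random choice.}
Select each class of $\Z^D/q\Z^D$ independently with probability
\[
p:=\min\{1,\ C_2D^2\log D/v\},
\]
and let $Y$ be the union of the selected classes. If $p=1$, then $Y$ meets every $F$. Otherwise, it misses some $F$ with probability at most $D^{CD^2}e^{-pv/16}$, which is less than $1/2$ for a large absolute constant $C_2$. By Markov's inequality, $Y$ has density at most $2p$ with probability at least $1/2$. So we may fix a set $Y$ of density at most $2p$ that meets every $F$.

Each $\gamma\in\Gamma$ maps every residue class modulo $q\Z^D$ onto itself. Hence $Y$ meets every $\gamma(F)$, and \eqref{eq:contain} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:D}}

By John's theorem, after a rigid motion we may write $K=\Delta K_0$, where $B\subseteq K_0\subseteq DB$ and $\Delta$ is diagonal with entries $a_1\ge\dots\ge a_D>0$.

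For each matrix $G$ of Lemma \ref{lem:LU}, let $Y_G$ be the set of Proposition \ref{prop:shear} for $v=|\det G|\vol(K_0)$. Put $X_G:=G^{-1}\Delta Y_G$. Its density is at most
\[
\frac{|\det G|}{\det\Delta}\cdot\frac{CD^2\log D}{v}=\frac{CD^2\log D}{\vol(K)}.
\]
The union $X$ of these sets therefore has the required density.

Let $T$ and $z$ be as in the theorem, and choose $G$ with $GT=LU$ as in Lemma \ref{lem:LU}. Then
\[
\Delta^{-1}G(TK+z)=L'U'K_0+\Delta^{-1}Gz,\qquad L':=\Delta^{-1}L\Delta,\quad U':=\Delta^{-1}U\Delta .
\]
The matrix $L'$ is a shear. This conjugation multiplies the entry $(i,j)$ by $a_j/a_i$, which is at most $1$ for $j\ge i$. Since $U$ and $U^{-1}$ are upper triangular, we obtain $\|U'\|,\|(U')^{-1}\|\le D^{13}$. Also $|\det U'|=|\det G|$, so $\vol(U'K_0)=v$. Thus $Y_G$ meets $\Delta^{-1}G(TK+z)$, which means that $X_G$ meets $TK+z$. \qed

\subsubsection{Proof of Theorem \ref{thm:C}}

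Let $K_*\subsetneq\R^D$ be an open convex cone with $\vol(K_*\cap B)=\varepsilon\vol(B)>0$. Choose a convex body $K'\subseteq K_*\cap B$ of volume at least $\varepsilon\vol(B)/2$, and apply Theorem \ref{thm:D} to it. Every translate of the resulting set has the same hitting property. By averaging over translations in a large cube, for each $\lambda\in\{1,2\}$ we find a translate $X$ with
\begin{equation}\label{eq:count}
\#(X\cap\lambda B)\le C\lambda^DD^4\log D/\varepsilon .
\end{equation}

For the first assertion, take $D=d+1$ and $\lambda=1$, and let $K_*$ be the cone over $K$. Then $\varepsilon=\pi_d(K)$. Every $QK'$ lies in $B\setminus\{0\}$ and meets $X$. So the radial projections of the non-zero points of $X\cap B$ meet every $QK$.

For the second assertion, we may assume $2\le r\le d+1$. Indeed, a hemisphere can be repeated, and for $r>d+1$ the first assertion suffices. There is then an open convex cone $K_*\subsetneq\R^r$, again with $\varepsilon=\pi_d(K)$, such that every rotated copy of $K$ has the form
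\[
\{x\in\SSS^d:E^\top x\in K_*\},
\]
where $E\in\R^{(d+1)\times r}$ has orthonormal columns. Take $X\subseteq\R^r$ as in \eqref{eq:count}, with $D=r$ and $\lambda=2$. Take $\mathcal G\subseteq\R^{r\times(d+1)}$ from Lemma \ref{lem:proj}, with $k=d+1$. Let $\mathcal P$ consist of the normalizations of the non-zero vectors $G^\top y$, where $G\in\mathcal G$ and $y\in X\cap2B$. Then $\#\mathcal P\le C_rd/\pi_d(K)$.

Given $E$, choose $G\in\mathcal G$ such that $A:=E^\top G^\top$ has singular values in $[1,2]$. The matrix $T:=|\det A|^{1/r}A^{-1}$ satisfies the assumptions of Theorem \ref{thm:D}. Hence there is a point $y\in X\cap TK'\subseteq2B$. Then $E^\top G^\top y=Ay\in K_*$, so $\mathcal P$ meets the given copy. \qed

\subsection{The lower bound of Theorem \ref{thm:A}}\label{sec:lower}

For $d=1$, any $n$ points miss a central slice of measure $\min\{1/2,1/n\}$. So let $n\ge d\ge2$ and $x_1,\dots,x_n\in\SSS^d$. By Schl\"afli's formula, the hyperplanes $x_i^\perp$ cut the sphere into at most
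\[
2\sum_{i=0}^d\binom{n-1}i\le2\Big(\frac{en}d\Big)^d
\]
open cells. One cell $Z$ therefore has measure at least $\frac12(d/(en))^d$. Let $\alpha$ be its geodesic diameter.

The spherical isodiametric inequality states that a measurable set of diameter $\alpha<\pi$ has measure at most that of a cap of geodesic radius $\alpha/2$, see \cite{BS}. Such a cap has measure at most $\frac12\sin^d(\alpha/2)$, see \cite[Lemma 2.1]{LSS}. Hence
\[
\alpha\ge\frac{2d}{en},
\]
which is also true if $\alpha=\pi$.

For $u,v\in Z$, the numbers $\langle x_i,u\rangle$ and $\langle x_i,v\rangle$ have the same sign for every $i$. So $\Kap(u,0)\cap\Kap(-v,0)$ contains none of the points. Its measure is the angle between $u$ and $v$ divided by $2\pi$. Taking the supremum over $u,v\in Z$ shows that the dispersion is at least $\alpha/(2\pi)\ge d/(\pi en)$. \qed

\end{document}
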